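# Graph Database Transformations up to Isomorphism: Recursive Queries and a Dichotomy for Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two graph transformations, given by rules with node constructors, produce isomorphic outputs on every finite graph that conforms to a schema with participation constraints. For rules whose bodies are acyclic conjunctive two-way regular path queries (C2RPQs) we classify all schemas. The problem is decidable exactly when the schema, with its unusable parts removed, has no non-backtracking cycle of at-most-one constraints. It is in EXPSPACE for each fixed such schema, and EXPSPACE-hard for one of them. If such a schema also has no "one or more" constraints, or if there is no schema, decidability extends to bodies with nested monadic recursion. These include arbitrary C2RPQs, regular queries, and monadic Datalog. The algorithms combine homomorphism counting with a construction of Ramsey templates for recursive queries.

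## 1 Introduction

A graph transformation invents identifiers for the nodes it creates. These identifiers usually carry no meaning, so two transformations should count as interchangeable if their outputs differ only by a renaming of nodes.

**Example 1.1.** A schema says that each *Employee* *worksIn* exactly one *Unit*, and allows arbitrary *partOf* edges between units. Two migrations copy the units with the rule $\mathit{Unit}(u(z))\leftarrow \mathit{Unit}(z)$ and issue badges. The first issues one badge per employee:

$$\mathit{Badge}(f(x))\leftarrow \mathit{Employee}(x),\qquad \mathit{opens}(f(x),u(z))\leftarrow(\mathit{worksIn}\cdot \mathit{partOf}^*)(x,z).$$

The second issues one badge per *worksIn* edge:

$$\mathit{Badge}(g(x,y))\leftarrow \mathit{worksIn}(x,y),\qquad \mathit{opens}(g(x,y),u(z))\leftarrow \mathit{worksIn}(x,y)\wedge \mathit{partOf}^*(y,z).$$

The outputs differ as soon as there is an employee, but they are isomorphic on every conforming graph. ∎

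Boneva, Groz, Hidders, Murlak, and Staworko [6] introduced this formalism, with acyclic C2RPQs as rule bodies. They proved that *equality* of outputs modulo a schema is EXPTIME-complete, and they closed their paper by raising the variant based on *isomorphism*. Their method compares the queries attached to each constructor. It does not carry over, because an isomorphism need not respect constructors and may be chosen afresh for each input.

We settle the question for every schema. What matters is whether at-most-one constraints can be followed around a cycle. The schema of Example 1.1 has no such *functional cycle*, and neither has the medical schema of [6]. If each unit is required to be part of at most one unit, a functional cycle appears.

Our contributions are the following.

1. **A dichotomy.** For acyclic C2RPQ bodies, equivalence up to isomorphism is decidable modulo a trim schema (one without unusable parts) if and only if the schema has no functional cycle. For each fixed schema on the decidable side the problem is in EXPSPACE, and this is tight for one such schema.
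2. **Nested recursion.** Suppose that the schema has no functional cycle and no "one or more" constraints, or that there is no schema. Then the problem is decidable for *nested monadic queries*, which include cyclic C2RPQs, regular queries [24], and monadic Datalog.
3. **Efficient renaming.** Without functional cycles, any two equivalent transformations with nested monadic bodies admit a polynomial-time algorithm that computes the isomorphism from the input graph.

Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 states the results. Section 5 shows that isomorphisms can be made local, and Section 6 builds the templates that make them uniform. Sections 7 and 8 turn this into algorithms. Section 9 proves undecidability, and Section 10 lists what remains open. The complexity bounds are completed in the appendices.

## 2 Related Work

**Object creation.** Equivalence up to a renaming of created objects goes back to Hull and Yoshikawa [19], who decided it for nonrecursive programs with isolated object creation. Bonifati et al. [8] showed it NP-complete for a single conjunctive rule with one occurrence of a constructor. Both papers concern nonrecursive rules. Our subject is recursion in rule bodies and its interaction with schemas. Constructors are also used to transform property graphs [7]. For the different notion of logical equivalence of Skolemized mappings, source keys are known to cause undecidability [13].

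**Graph transducers.** Bojańczyk and Schmude [5] study equivalence up to isomorphism for MSO transductions on graphs of bounded treewidth. Bojańczyk and Klin [4] decide it for first-order interpretations between trees of bounded height. Our inputs have unbounded treewidth, and our outputs are arbitrary graphs of polynomial size.

**Recursive queries.** Nested monadic queries are a fixpoint syntax for the nested monadically defined queries of Rudolph and Krötzsch [25]. Describing the failure of a query by homomorphisms into a *template* is the approach of Feder and Vardi [12]. Bodirsky, Knäuer, and Rudolph [2] obtain $\omega$-categorical templates for all MSO queries preserved under homomorphisms. We need templates that also have a Ramsey property.

**Ramsey methods.** Using Ramsey theory to replace an arbitrary solution by one that depends only on types is an idea of Bodirsky, Pinsker, and Tsankov [3]. Klin et al. [20] applied it to locally finite constraint problems. Hubička and Nešetřil [18] prove Ramsey theorems for classes with forbidden homomorphisms by the partite construction. Deriving structural Ramsey theorems from the Graham–Rothschild theorem [14] is also an established technique; see [22] and the survey [17]. We apply that theorem once per quantifier, which lets us follow the syntax of a query through its fixpoints.

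**Other tools.** Section 5 combines Lovász's theorem [21] with copying and polynomial interpolation, familiar from bag equivalence [10]. Our lower bounds use a twist in the style of Cai, Fürer, and Immerman [9].

## 3 Preliminaries

**Graphs.** As in [6], a graph is a relational structure with unary relations (node labels $A,B,\dots$) and binary relations (edge labels $r,\dots$). The letter $R$ stands for an edge label $r$ or its inverse $r^-$. Graphs are finite unless stated otherwise. We write $G[Y]$ for the subgraph induced by $Y$, and $[n]$ for $\{1,\dots,n\}$.

**Schemas.** A schema $S$ has finite sets of node and edge labels. An *arc* is a triple $\alpha=(A,R,B)$, and its inverse is $\alpha^{-1}=(B,R^-,A)$. An *$\alpha$-successor* of an $A$-node is an $R$-successor with label $B$. The schema assigns to each arc a symbol $\delta(\alpha)$, which is one of

$$0\ \text{(none)},\quad ?\ \text{(at most one)},\quad 1\ \text{(exactly one)},\quad +\ \text{(one or more)},\quad *\ \text{(any number)}.$$

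A graph *conforms* to $S$ if it uses only labels of $S$, each node has exactly one label, and the numbers of successors are as $\delta$ prescribes. The set $L(S)$ of finite conforming graphs is closed under disjoint union. We also allow $S$ to be *absent*. Then there are no arcs, and $L(S)$ contains all graphs over the labels that the rules mention.

A schema is *trim* if each of its node labels, and each arc with $\delta(\alpha)\ne0$, occurs in some graph of $L(S)$. The containment algorithm of [6] detects the labels and arcs that never occur. Deleting such labels and giving such arcs the symbol $0$ does not change $L(S)$. From now on all schemas are trim.

**Functional cycles.** An arc $\alpha$ is *functional* if $\delta(\alpha)\in\{?,1\}$. We then write $v\cdot\alpha$ for the $\alpha$-successor of $v$, if it exists. A *functional walk* is a sequence $w$ of functional arcs, each starting at the label where the previous one ends, and $v\cdot w$ is the node reached by following it. A walk is *reduced* if no arc is directly followed by its inverse. A *functional cycle* is a nonempty walk $w$ such that $ww$ is a reduced functional walk. Thus a one-to-one relationship between two different labels does not by itself form a cycle.

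A set of nodes is *closed* if it contains $v\cdot\alpha$ whenever it contains $v$ and $v\cdot\alpha$ exists. We write $\mathrm{cl}(Y)$ for the least closed superset of $Y$. If $S$ has no functional cycle, a reduced functional walk cannot repeat an arc. The closure of a node then has size at most a number $c$ computable from $S$.

**Queries.** A C2RPQ is an existentially quantified conjunction of atoms $\varphi(z,z')$, where $\varphi$ is a regular expression over node labels, edge labels, and their inverses. It is *acyclic* if the multigraph formed by its binary atoms is a forest. Equality is the atom $\epsilon(z,z')$. A C2RPQ is *conjunctive* if its expressions use neither union nor star.

*Nested monadic queries* are given by the grammar

$$q::=A(z)\mid r(z,z')\mid z=z'\mid X(z)\mid q\wedge q\mid q\vee q\mid \exists y.\,q\mid[\mu X,y.\,q](z).$$

The last formula says that $z$ belongs to the least set $X$ that contains every $y$ satisfying $q$. Here $q$ may have further free variables. For instance, the transitive closure of $q(x,y)$ is

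$$[\mu X,y.\ q(x,y)\vee\exists y'.\,X(y')\wedge q(y',y)](z).$$

So the language contains C2RPQs and regular queries. It also contains monadic Datalog, by the usual nesting of simultaneous fixpoints. Its queries are definable in monadic second-order logic (MSO), are preserved under homomorphisms, and have polynomial data complexity.

## 4 Graph Transformations

A *transformation* $T$ is a finite set of rules of the forms

$$A(f(\bar x))\leftarrow q(\bar x),\qquad r(f(\bar x),g(\bar y))\leftarrow q(\bar x,\bar y),$$

where $f$ and $g$ are *constructors* of any arity. The variables in a head are distinct; when we repeat one, we abbreviate an equality in the body. Constructors are injective and have disjoint ranges, so we identify output nodes with *terms* $f(\bar a)$. The graph $T(G)$ consists of the facts derived by the rules and the terms occurring in them. Every body has a variable, so the empty input has the empty output, and we consider only nonempty inputs.

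In [6] each node label has its own constructor. Our algorithms do not need this restriction, and our lower bounds obey it.

**Equivalence up to isomorphism.** Given $S$, $T_1$, and $T_2$, decide whether $T_1(G)\cong T_2(G)$ for all $G\in L(S)$. If so, we write $T_1\cong_S T_2$.

**Example 4.1.** Let $p(x)$ and $q(x)$ be queries. Let $T_1$ create an $A$-node $f(x)$ when $p(x)$ holds and an $A$-node $g(x)$ when $q(x)$ holds. Let $T_2$ create $f(x)$ when $p(x)$ or $q(x)$ holds and $g(x)$ when both hold. The outputs are always isomorphic, although in general no fixed matching of constructors shows it. ∎

**Theorem 4.2.** *Let $S$ be a trim schema.*

1. *If $S$ has a functional cycle, equivalence up to isomorphism modulo $S$ is undecidable, already for acyclic conjunctive bodies and constructors of arity at most 3.*
2. *If $S$ has no functional cycle, the problem is decidable for acyclic C2RPQ bodies. It is in EXPSPACE for each fixed such $S$, and EXPSPACE-hard for one such $S$.*
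3. *If $S$ has no functional cycle and does not use $+$, or if $S$ is absent, the problem is decidable for nested monadic bodies.*

*In (2) and (3), decidability also holds when $S$ is part of the input.*

**Theorem 4.3.** *Let $S$ have no functional cycle, and let $T_1\cong_S T_2$ have nested monadic bodies. Then there is a polynomial-time algorithm that, given $G\in L(S)$, computes an isomorphism $T_1(G)\to T_2(G)$.*

The positive results are proved in three steps. First, the isomorphism can be chosen to preserve the closure of the arguments of each term. Without functional cycles, it then splits into bijections between sets of bounded size. Second, these bijections can be read from a single finite table. Third, we can compute which rows the table must have.

## 5 Local Isomorphisms

For a term $t=f(\bar a)$, let $\mathrm{cl}(t)$ be the closure of its arguments in the input graph. An isomorphism $\theta\colon T_1(G)\to T_2(G)$ is *local* if $\mathrm{cl}(\theta(t))=\mathrm{cl}(t)$ for all $t$.

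**Theorem 5.1.** *Let $S$ be any schema, and let the bodies of $T_1$ and $T_2$ be preserved under homomorphisms. If $T_1\cong_S T_2$, then for each $G\in L(S)$ there is a local isomorphism $T_1(G)\to T_2(G)$.*

Closures cannot be replaced by sets of arguments. Suppose that $S$ makes $r$ a permutation. Copying all edges and reversing all edges are then equivalent, but on a cycle of length at least 3 no isomorphism fixes every node.

*Proof.* For closed sets $\bar U=U_1,\dots,U_j$, let $T(G;\bar U)$ be $T(G)$ with a fresh label $P_i$ on the terms whose arguments all lie in $U_i$. We prove by induction on $j$ that $T_1(G;\bar U)\cong T_2(G;\bar U)$ for all $G\in L(S)$ and all $\bar U$. Letting $\bar U$ list all closed sets gives the theorem. The case $j=0$ is the hypothesis. For the step, fix $G$, $\bar U$, and one more closed set $U$.

**Copying.** For $n\ge1$, let $G_n$ consist of $n$ copies of $G$ with their copies of $U$ identified. A node outside $U$ has the same neighbours as in its own copy. A node of $U$ gains $\alpha$-successors only if it has one outside $U$, and then $\delta(\alpha)\in\{+,*\}$. Hence $G_n\in L(S)$.

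The preimages $\bar U^n$ of $\bar U$ under the folding $G_n\to G$ are closed. Put $O_n=T(G_n;\bar U^n)$, where $T$ is $T_1$ or $T_2$. By induction, the two versions of $O_n$ are isomorphic.

The *index set* of a tuple of terms is the set of $i\in[n]$ such that some argument lies in the $i$-th copy and outside $U$. An injection $\iota\colon[n]\to[n']$ induces a homomorphism $G_n\to G_{n'}$ that has a homomorphic left inverse. So every body, with any of its variables quantified, holds of a tuple exactly when it holds of the image. Therefore:

> (∗) $\iota$ induces an isomorphism from $O_n$ onto the subgraph of $O_{n'}$ induced by the terms whose index set is contained in $\iota([n])$.

In particular, we may regard $O_1\subseteq O_2\subseteq\cdots$ as induced subgraphs.

**Counting.** By Lovász's theorem [21], two finite structures are isomorphic if every finite structure has equally many homomorphisms to both. So take a graph $F$ over the labels of $O_1$, with a set $F_0$ of nodes that carry the new label $P_{j+1}$. We must show that the number of homomorphisms $F\to O_1$ that send $F_0$ to terms with empty index set is the same for $T_1$ and $T_2$.

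For a tuple $\bar t$ over $O_n$ indexed by $F_0$, let $\mathrm{ext}_n(\bar t)$ be the number of homomorphisms $F\to O_n$ that extend $\bar t$. Let $Z_d$ be the set of such tuples with index set exactly $[d]$. Each $Z_d$ is finite, and only finitely many are nonempty. For $\bar t\in Z_d$, let $a_i(\bar t)$ count the extensions whose image has index set exactly $[d+i]$. Again only finitely many of these numbers are nonzero. By (∗), for all $n\ge\max(d,1)$,

$$\mathrm{ext}_n(\bar t)=p_{\bar t}(n),\qquad\text{where}\quad p_{\bar t}(n)=\sum_i a_i(\bar t)\binom{n-d}{i}.$$

Every tuple over $O_n$ arises from a unique $\bar t\in Z_d$ by a unique increasing injection $[d]\to[n]$, and it has as many extensions as $\bar t$. So in the multiset of all values of $\mathrm{ext}_n$, a polynomial $p$ contributes the value $p(n)$ with multiplicity

$$M_p(n)=\sum_d\binom nd\cdot\big|\{\bar t\in Z_d: p_{\bar t}=p\}\big|.$$

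This multiset is an isomorphism invariant of $O_n$. Only finitely many polynomials $p$ arise from $T_1$ and $T_2$, and for large $n$ their values are pairwise distinct. Hence $M_p(n)$ is the same for $T_1$ and $T_2$ for all large $n$. Being a polynomial in $n$, it is also the same at $n=0$. The number we had to compare is

$$\sum_{\bar t\in Z_0}p_{\bar t}(1)=\sum_p M_p(0)\,p(1),$$

so it agrees for $T_1$ and $T_2$. ∎

## 6 Templates for Recursive Queries

A Ramsey argument builds a large graph out of overlapping copies of a given one. With recursive queries, the danger is that a path running through many copies creates a new answer inside one of them. We prevent this by working inside a structure that certifies all non-answers.

### 6.1 Ramsey sets

A *typed set* is a set $X$ with a function $\mathrm{tp}$ on tuples over $X$, subject to two conditions. There are finitely many types of tuples of each length. The type of a tuple determines its length and the types of all tuples formed from its entries. A relation on $X$ is *invariant* if membership in it depends only on the type.

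A typed set is *Ramsey* if for every finite $K\subseteq X$ and all $m,\kappa$ there is a finite $C\subseteq X$ with the following property:

> For every $\kappa$-colouring of the tuples over $C$ of length at most $m$, there is a type-preserving map $e\colon K\to C$ such that the colour of $e(\bar a)$ depends only on $\mathrm{tp}(\bar a)$.

By padding tuples and increasing $\kappa$, it suffices to check this for tuples of length exactly $m$.

Let $X^\omega$ be the set of eventually constant sequences over $X$. A tuple over $X^\omega$ has a *column* at each position, and this column is a tuple over $X$. We define the type of the tuple to be the list of the distinct types of its columns, in order of first appearance. This makes $X^\omega$ a typed set.

**Lemma 6.1.** *The following typed sets are Ramsey:*

1. *a finite set, where each tuple is its own type;*
2. *$\mathbb N$, where the type of a tuple is its order pattern;*
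3. *an invariant subset of a Ramsey set;*
4. *a product of two Ramsey sets, with pairs of types as types;*
5. *$X^\omega$, if $X$ is Ramsey.*

*Proof.* Items (1) and (3) are immediate, and (2) is Ramsey's theorem.

For (4), we may assume $K=K_1\times K_2$. Let $\Theta_2$ be the set of types of $m$-tuples in the second factor. Choose $C_1$ for $K_1$ and $\kappa^{|\Theta_2|}$ colours. Then choose $C_2$ for $K_2$ and $\kappa^{|C_1|^m}$ colours. Given a colouring of $C_1^m\times C_2^m$, colour each tuple over $C_2$ by the function $C_1^m\to[\kappa]$ that it induces, and obtain $e_2$. Each tuple over $C_1$ now induces a function $\Theta_2\to[\kappa]$, with arbitrary values on types not met in $K_2$. Colouring by these functions gives $e_1$. Take $e=e_1\times e_2$.

For (5), call a surjection $\sigma\colon[N]\to[n]$ *rigid* if the values $1,\dots,n$ first appear in this order. The Graham–Rothschild theorem [14], applied once for each $j\le d$, says the following.

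> For all $n,d,\kappa'$ there is $N$ such that, for every $\kappa'$-colouring of the rigid surjections $[N]\to[j]$ with $j\le d$, there is a rigid $\sigma\colon[N]\to[n]$ such that the colour of $\pi\circ\sigma$, for rigid $\pi\colon[n]\to[j]$, depends only on $j$.

Let all sequences in $K$ be constant from position $n$ on, and let $K_0$ be the set of their entries. Let $\Theta$ be the set of types of $m$-tuples over $X$. Take $N$ as above for $d=|\Theta|$ and $\kappa'=\kappa^{d!}$. By (4), $X^N$ is Ramsey, and the types of its $m$-tuples are words in $\Theta^N$. Choose $C\subseteq X^N$ for $K_0^N$ and $\kappa$ colours. Regard $C$ as a subset of $X^\omega$ by repeating last entries.

Given a colouring of $C^m$, we obtain a map $e'\colon K_0^N\to C$ that preserves types in $X^N$. We also obtain a function $\chi\colon\Theta^N\to[\kappa]$ that gives the colour of $e'(\bar b)$ from the type of $\bar b$. Colour a rigid $\rho\colon[N]\to[j]$ by the function $\lambda\mapsto\chi(\lambda\circ\rho)$, where $\lambda$ ranges over the injections $[j]\to\Theta$. Let $\sigma$ be given by the theorem, and put $e(v)=e'(v\circ\sigma)$.

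Suppose that the first $n$ columns of a tuple $\bar a$ have types forming the word $u$. Then the first $N$ columns of $e(\bar a)$ have types forming $u\circ\sigma$. Since $\sigma$ is rigid, letters first appear in the same order in both words, so $e$ preserves types. For an $m$-tuple we can write $u=\lambda\circ\pi$, where $\lambda=\mathrm{tp}(\bar a)$ and $\pi$ is rigid. The colour of $e(\bar a)$ is $\chi(\lambda\circ\pi\circ\sigma)$, which depends only on $\lambda$. ∎

### 6.2 From queries to templates

A *template* is a possibly infinite graph whose nodes form a Ramsey set and whose labels and edge relations are invariant. In a product of templates, and in $\mathbb B^\omega$, a fact holds if it holds in every coordinate.

For each variable $z$ we introduce a fresh label $Z_z$, called a *mark*. Given a query $q(\bar z)$ and a tuple $\bar a$ in $G$, let $(G,\bar a)$ be $G$ with each $Z_z$ placed on the single node $a_z$. A *family for $q$* is a finite set of templates such that, for all nonempty $G$ and all $\bar a$,

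$$q(\bar a)\text{ fails in }G\quad\text{iff}\quad(G,\bar a)\text{ has a homomorphism to one of the templates.}$$

**Lemma 6.2.** *Every nested monadic query $q$ has a family with the following properties.*

1. *For fixed $q$, if $q(\bar a)$ fails in $G$, a witnessing homomorphism can be computed in polynomial time.*
2. *For each template $\mathbb B$ of the family and each type $\tau$, one can compute an MSO formula that holds of a tuple $\bar y$ in a graph $G$, marked in any way, iff some homomorphism $h\colon G\to\mathbb B$ has $\mathrm{tp}(h(\bar y))=\tau$.*

*Proof.* We use induction on $q$, treating free set variables as labels. Labels and marks that a subformula does not mention hold everywhere in its templates.

**Atoms.** Take one template, whose nodes are the sets of variables of the atom. The mark $Z_z$ holds at the sets containing $z$. All other labels and all edges are present, with these exceptions:

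- for $A(z)$, the node $\{z\}$ lacks $A$;
- for $r(z,z')$, no $r$-edge leads from a set containing $z$ to a set containing $z'$;
- for $z=z'$, the node $\{z,z'\}$ is deleted.

If the atom fails, map each node of $G$ to the set of variables assigned to it. If the atom holds, there is no homomorphism. The template is finite, so MSO can guess the homomorphism in (2).

**Conjunction.** Take the union of the two families.

**Disjunction.** Take all products of a template from the first family with a template from the second. The formula in (2) is a conjunction.

**Quantification.** Let $\mathbb B_1,\dots,\mathbb B_s$ be the family for $q(\bar z,y)$. For each nonempty $I\subseteq[s]$, take $\prod_{i\in I}\mathbb B_i^\omega$. Keep only the nodes that have *at least one* coordinate marked $Z_y$, and then forget this mark. The set of nodes kept is invariant.

Suppose that $\exists y.q$ fails at $\bar a$. For each node $b$, choose a homomorphism from $(G,\bar a,b)$ to some $\mathbb B_i$. Let $I$ be the set of indices used, and list these homomorphisms as coordinates. This maps $(G,\bar a)$ to the new template.

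Conversely, take a homomorphism from $(G,\bar a)$ to a new template. Each node $b$ is sent into $Z_y$ by some coordinate, and this coordinate shows that $q(\bar a,b)$ fails.

For (2), a type $\tau$ consists of one list for each $i\in I$. A homomorphism giving $\bar y$ the type $\tau$ exists iff both of the following hold.

- Each type in the $i$-th list is given to $\bar y$ by some homomorphism to $\mathbb B_i$, with $Z_y$ empty in $G$.
- For each node $b$, there are $i\in I$ and a homomorphism to $\mathbb B_i$, with $Z_y=\{b\}$ in $G$, that gives $\bar y$ a type in the $i$-th list.

For sufficiency, list the homomorphisms of the first kind in order and append those of the second kind. By induction, both conditions are expressible in MSO.

**Fixpoint.** The formula $[\mu X,y.\,q](z)$ fails iff some set $X$ omits $z$ and contains every $y$ that satisfies $q$. Equivalently, the nodes can be partitioned into $X$ and $X'$ so that the following query fails:

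$$X(z)\vee\exists y.\,\big(X'(y)\wedge q\big).$$

The previous cases build a family for this query from one for $q$. In each of its templates, keep only the nodes labelled $X$ or $X'$, and forget these two labels. A suitable partition gives a homomorphism to the result. Conversely, a homomorphism to the result gives a suitable partition: put a node in $X$ if its image was labelled $X$, and in $X'$ otherwise. The formula in (2) quantifies over the partition.

The homomorphisms described above are computable in polynomial time, taking for $X$ the least fixpoint. This gives (1). ∎

Types are finite objects, built from tuples over finite sets by forming pairs and lists. From the type of a tuple one can compute the types of its subtuples and the facts that hold on it.

For acyclic C2RPQs, finite templates suffice.

**Lemma 6.3.** *Every acyclic C2RPQ has a computable family of linearly many finite templates, each of at most exponential size.*

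*Proof.* Quantify each free variable $z$ after adding the atom $Z_z(z)$. By rolling up [6, Appendix C], each connected component is expressed by a monadic Datalog program of polynomial size. Its rules have the forms

$$P(x)\leftarrow P_1(x),\dots,P_j(x)\qquad\text{and}\qquad P(x)\leftarrow R(x,y),P'(y),$$

and the component holds iff a goal predicate is derived at some node.

The nodes of the template are the sets of unary predicates, including labels and marks, that omit the goal and are closed under rules of the first form. A node carries the labels and marks that it contains. All edges that respect the rules of the second form are present. A marked graph maps to this template iff the component fails. Take one template for each component. ∎

## 7 Equivalence modulo Schema

Fix a schema $S$ without functional cycles, and transformations $T_1,T_2$ with nested monadic bodies. Let $k\ge1$ bound the arities of the constructors, and put $m=2kc$.

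Let $\mathcal Q$ consist of the queries $A(x)$ and $r(x,y)$ for all input labels, all rule bodies, and, for each edge rule with body $q(\bar x,\bar y)$, the queries $\exists\bar x.q$ and $\exists\bar y.q$. Choose a family for each query in $\mathcal Q$, and let $\mathbb B_1,\dots,\mathbb B_s$ be all the templates chosen. For $J\subseteq[s]$ define the template

$$\mathbb W_J=\mathbb N\times\prod_{i\in J}\mathbb B_i^\omega,$$

where $\mathbb N$ carries all labels and all edges.

**Certificates.** A *certificate* for $G$ is a pair $(J,h)$, where $h\colon G\to\mathbb W_J$ is a homomorphism whose first component is injective. The first component orders the nodes of $G$.

The certificate *refutes* $q(\bar a)$ if there is $i\in J$ such that $\mathbb B_i$ belongs to the family for $q$ and some coordinate $G\to\mathbb B_i$ of $h$ sends each $a_z$ into $Z_z$. In that case $q(\bar a)$ fails in $G$. This conclusion does not use injectivity. Whether $q(\bar a)$ is refuted depends only on $J$ and the type of $h(\bar a)$.

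A closed set $Y$ is *exact* if each $q(\bar a)$, with $q\in\mathcal Q$ and $\bar a$ over $Y$, either holds or is refuted. Every graph has a certificate that makes all closed sets exact: list one homomorphism for each non-answer.

**Views.** Let $\bar y$ enumerate an exact closed set $Y$ in increasing order. The *view* of $Y$ is $\nu=(J,\mathrm{tp}(h(\bar y)))$. A view is *realized* if it arises in this way, with $|Y|\le m$, from some nonempty $G\in L(S)$ and some certificate. There are finitely many realized views.

We name the elements of $Y$ by their positions in $\bar y$. The view determines the answers over $Y$ to all queries in $\mathcal Q$, because they are the unrefuted tuples. Hence it also determines:

- the graph $G[Y]$, the closed subsets of $Y$, and their views;
- for $i=1,2$, the subgraph $T_i[\nu]$ of $T_i(G)$ induced by the terms with arguments in $Y$;
- for $i=1,2$, the *fibre* $\Phi_i(\nu)$, consisting of the nodes $t$ of $T_i(G)$ with $\mathrm{cl}(t)=Y$.

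The node set of $T_i[\nu]$ is the disjoint union of the fibres of the closed subsets of $Y$.

**Tables.** A *table* assigns to each realized view $\nu$ a bijection $\beta_\nu\colon\Phi_1(\nu)\to\Phi_2(\nu)$. It is *correct* if, for each realized $\nu$, the bijections assigned to the views of the closed subsets together form an isomorphism $T_1[\nu]\to T_2[\nu]$.

**Theorem 7.1.** *$T_1\cong_S T_2$ if and only if a correct table exists.*

*Proof.* Suppose that a correct table exists. Given $G\in L(S)$, choose a certificate that makes all closed sets exact, and apply the table to each fibre. This gives a bijection from $T_1(G)$ to $T_2(G)$. Any two terms have their arguments in a common closed set of size at most $m$. By correctness, the bijection is an isomorphism.

Conversely, suppose that $T_1\cong_S T_2$. Views with different $J$ do not interact, so fix $J$. For each realized view with this $J$, take a graph and a certificate realizing it. Let $G$ be the disjoint union of these graphs, and let $h$ be the union of the certificates, with first components shifted apart. Answers remain answers, and refuted tuples remain refuted. So all these views are realized in $(G,h)$. We identify $G$ with its image under $h$.

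Choose a finite $C\subseteq\mathbb W_J$ by the Ramsey property, for the node set of $G$, tuples of length at most $m$, and a number $\kappa$ of colours specified below.

**A large conforming graph.** For a type-preserving map $e\colon G\to C$ and a node $v$, put

$$\hat e(v)=\big(\text{the label of }v,\ \ w\mapsto e(v\cdot w)\big).$$

The second component is a partial function on functional walks, including the empty walk. If $S$ is absent, put $\hat e=e$. The map $e$ preserves the order of first components, so $e$ and $\hat e$ are injective. Let $G^*$ be the union of the finitely many graphs $\hat e(G)$.

Let $\alpha$ be functional. The pair $\hat e(v)$ determines whether $v\cdot\alpha$ exists. If it does, the pair also determines $\hat e(v\cdot\alpha)$, whose function is obtained by prefixing walks with $\alpha$. So all copies that contain a given node agree on its $\alpha$-successor. They also agree on its label. The remaining constraints of $S$ are inherited from the copies. Hence $G^*\in L(S)$, and each $\hat e$ commutes with closure.

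Since the relations of $\mathbb W_J$ are invariant, $\hat e(v)\mapsto e(v)$ is a homomorphism $G^*\to\mathbb W_J$. If $h$ refutes $q(\bar a)$, this homomorphism refutes $q(\hat e(\bar a))$, because $e$ preserves types. If $q(\bar a)$ holds in $G$, then $q(\hat e(\bar a))$ holds in $G^*$. So for an exact set $Y$ with view $\nu$, the terms over $\hat e(Y)$ induce in $T_i(G^*)$ exactly the graph $T_i[\nu]$, with the same fibres.

**The colouring.** By Theorem 5.1 there is a local isomorphism $\theta\colon T_1(G^*)\to T_2(G^*)$.

Let $\nu$ be a realized view and $\bar x$ a tuple over $C$ of the same length. Define a tuple $\bar x^\nu$ by the formula for $\hat e$, using $\bar x$ in place of $e(\bar y)$ and reading labels and functional successors from $\nu$. Thus $e(\bar y)^\nu=\hat e(\bar y)$ whenever $\bar y$ enumerates an exact set with view $\nu$.

The colour of $\bar x$ has one entry for each realized $\nu$ of its length. The entry is the bijection $\Phi_1(\nu)\to\Phi_2(\nu)$ that $\theta$ induces on the terms over $\bar x^\nu$, or a default value if it induces none. The number $\kappa$ of colours does not depend on $C$.

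Take $e$ such that the colour of $e(\bar y)$ depends only on the type of $\bar y$. For an exact set $Y$ with view $\nu$, let $\beta_\nu$ be the $\nu$-entry of the colour of $e(\bar y)$. It is a bijection because $\theta$ is local, and it does not depend on the choice of $Y$. The bijections of the closed subsets of $Y$ together form the restriction of $\theta$ to the terms over $\hat e(Y)$. This restriction is an isomorphism $T_1[\nu]\to T_2[\nu]$, so the table is correct. ∎

*Proof of Theorem 4.3.* Fix a correct table. Given $G$, use Lemma 6.2(1) to compute a certificate that makes all closed sets exact. Then compute the view of each $\mathrm{cl}(t)$ and consult the table. ∎

## 8 Realizability of Views

Once the realized views are known, there are finitely many tables to try. It remains to decide whether a candidate view $\nu$ is realized.

The type in $\nu$ consists of a strictly increasing order pattern and, for each $i\in J$, a nonempty list of distinct types of $\mathbb B_i$. Unwinding the definitions, $\nu$ is realized iff some nonempty $G\in L(S)$ has distinct nodes $\bar y$, forming a closed set $Y$, such that:

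- **(R1)** every $q(\bar a)$ over $\bar y$ that $\nu$ does not refute holds in $G$;
- **(R2)** for each $i\in J$, every type in the $i$-th list is given to $\bar y$ by some homomorphism $G\to\mathbb B_i$.

A graph *nearly conforms* to $S$ if it conforms to the schema obtained by replacing each $+$ with $*$.

**Lemma 8.1.** *Let $G\in L(S)$, and let closed sets $Y_t$ be indexed by the vertices of a finite tree. Let $H$ consist of copies of the graphs $G[Y_t]$, where copies at adjacent vertices are glued along their common nodes. Then $H$ nearly conforms to $S$ and maps homomorphically to $G$. A closed set contained in every $Y_t$ remains closed in $H$.*

*Proof.* A node of $H$ is a pair $(v,I)$, where $I$ is a maximal connected set of vertices $t$ with $v\in Y_t$. There is an $r$-edge from $(v,I)$ to $(v',I')$ iff $r(v,v')$ holds in $G$ and $I$ meets $I'$. So the projection to $G$ is a homomorphism.

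If $v\cdot\alpha$ exists, it belongs to $Y_t$ for all $t\in I$. Hence exactly one pair $(v\cdot\alpha,I')$ has $I'$ meeting $I$. This gives the constraints on functional arcs and the last claim. ∎

**Proposition 8.2.** *If $S$ does not use $+$, realizability is decidable for the families of Lemma 6.2.*

*Proof.* Suppose that $G$ realizes $\nu$. Let $D$ be the closure of $Y$ together with one arbitrary node.

Unfolding a fixpoint finitely often gives an existential positive formula with a bounded number of variables. Hence each query is equivalent to a possibly infinite union of conjunctive queries of computably bounded treewidth. For each answer required by (R1), choose such a conjunctive query with a match and a tree decomposition. Replace each bag by the closure of its image together with $D$. Join all these trees to one further vertex carrying $D$, and apply Lemma 8.1.

The resulting graph $H$ conforms to $S$, and $Y$ is closed in it. It satisfies (R1), because the bags containing a given variable are connected. It satisfies (R2), because it maps to $G$ by a homomorphism fixing $\bar y$. Its treewidth is computably bounded.

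Conformance, closedness, and (R1) are expressible in MSO, and so is (R2) by Lemma 6.2(2). Satisfiability of MSO over finite graphs of a given treewidth is decidable [11]. ∎

**Proposition 8.3.** *For acyclic C2RPQ bodies and the families of Lemma 6.3, realizability is decidable. For fixed $S$ it is decidable in space exponential in the size of $T_1$ and $T_2$.*

*Proof.* The templates are finite, so each listed type is a map $Y\to\mathbb B_i$. Let $\mathbb P$ be the product with one factor $\mathbb B_i$ for each listed map, and let $\eta\colon Y\to\mathbb P$ combine these maps. Condition (R2) says that $\eta$ extends to a homomorphism $G\to\mathbb P$.

Call an arc *mandatory* if its symbol is $1$ or $+$. Define sets $E_\alpha$ of nodes of $\mathbb P$, for mandatory arcs $\alpha=(A,R,B)$, as the greatest family with the following property:

> Each $p\in E_\alpha$ has an $R$-successor with label $B$ that belongs to $E_{\alpha'}$ for all mandatory $\alpha'\ne\alpha^{-1}$ starting at $B$.

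The set $E_\alpha$ is the product of the corresponding sets of the factors, so membership can be tested one factor at a time.

A *sketch* is a nonempty finite graph $H$ with a homomorphism $g\colon H\to\mathbb P$ such that:

- $H$ nearly conforms to $S$, contains $Y$ as a closed set, and satisfies (R1);
- $g$ extends $\eta$;
- $g(v)\in E_\alpha$ whenever $v$ lacks a successor that a $+$ arc $\alpha$ requires.

We show that $\nu$ is realized iff there is a sketch, and that the sketch can be chosen narrow.

**From a graph to a narrow sketch.** Let $G$ realize $\nu$, with a homomorphism $g\colon G\to\mathbb P$ extending $\eta$. As $G$ conforms to $S$, we have $g(v)\in E_\alpha$ for every node $v$ and every mandatory arc $\alpha$ starting at its label.

Choose a match for each answer required by (R1). Let $D$ be the closure of $Y$, the images of all variables, and one arbitrary node. Each atom is witnessed by a path between nodes of $D$. Form a sequence that starts with $D$ and then, going through these paths one after another, has the set $D\cup\mathrm{cl}(\{u,u'\})$ for each traversed edge $(u,u')$. Lemma 8.1, applied to this sequence, gives a sketch. It has a path decomposition whose bags consist of $D$ and at most $2c$ other nodes.

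**From a sketch to a graph.** Give each node a fresh child for every mandatory arc for which it lacks a successor, and continue in the same way with the new nodes. The sets $E_\alpha$ let us extend $g$ to all new nodes. A node created for $\alpha$ has its parent as an $\alpha^{-1}$-successor, which is allowed because $S$ is trim. So it gets no child for $\alpha^{-1}$. We obtain a possibly infinite graph that conforms to $S$ and consists of $H$ with finitely branching trees attached.

Choose a finite part $H'\supseteq H$ that is closed under taking parents and contains a node for each occurring pair of a label and a $g$-value. Now go down the trees. Suppose that a surviving node $u$ has a child $v\notin H'$, created for an arc $\alpha$ whose inverse is not functional. Delete $v$ and its subtree, and redirect the edge from $u$ to a node $v'\in H'$ with the same label and $g$-value as $v$.

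The node $u$ still has its $\alpha$-successor, and $v'$ gains a successor only for the non-functional arc $\alpha^{-1}$. So conformance is kept, $Y$ stays closed, and $g$ remains a homomorphism.

A branch of surviving nodes outside $H'$, read upwards, follows a reduced functional walk. Such walks have bounded length, so the resulting graph is finite. It realizes $\nu$.

**The algorithm.** Guess $D$ and the images of the variables. Then guess a narrow sketch one bag at a time, running the automaton of each atom along its path. For each node of the current bag, store its label, its $g$-value, and the arcs for which it already has a successor. Reject if an edge violates $g$, a constraint $0$, an at-most-one constraint, or the closedness of $Y$. When a node leaves the bag, and for all nodes at the end, check its mandatory arcs: those with symbol $1$ must be satisfied, and missing ones with symbol $+$ are tested against $E_\alpha$.

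For fixed $S$, the number $m$ is polynomial. Hence the number of listed maps, the length of a $g$-value, and $|D|$ are at most exponential. The algorithm runs in nondeterministic exponential space, and Savitch's theorem makes it deterministic. ∎

Theorem 7.1 and Propositions 8.2 and 8.3 give the decidability claims of Theorem 4.2. Appendix A shows how to find a table in exponential space.

## 9 Schemas with Functional Cycles

Both lower bounds use isomorphism to simulate one level of negation, followed by reachability.

A *system* is a pair $(T^+,T^-)$ of sets of edge rules, all with the same edge label $\mathit{step}$. It has two distinguished nullary constructors, $\mathit{start}$ and $\mathit{stop}$. Let $\Lambda(G)$ be the undirected graph on terms formed by the edges that belong to $T^+(G)$ but not to $T^-(G)$. The system *accepts* $G$ if $\mathit{start}$ and $\mathit{stop}$ are connected in $\Lambda(G)$.

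**Lemma 9.1.** *From a system one can compute in polynomial time $T_1$ and $T_2$ such that, for nonempty $G$, we have $T_1(G)\cong T_2(G)$ iff the system does not accept $G$. The construction preserves arities of constructors, and it preserves acyclic conjunctive bodies.*

*Proof.* Replace each constructor $f$ by two constructors $f^0$ and $f^1$. Both transformations join $f^0(\bar a)$ and $f^1(\bar a)$ by $\mathit{twin}$ edges in both directions, for all $\bar a$. For each edge $(t,u)$ of $T^+(G)$, both create the $\mathit{step}$ edges $(t^0,u^0)$ and $(t^1,u^1)$. For each edge $(t,u)$ of $T^-(G)$, both create all four $\mathit{step}$ edges $(t^i,u^j)$. Both put a loop labelled $\mathit{in}$ on $\mathit{start}^0$. Finally, $T_1$ puts a loop labelled $\mathit{out}$ on $\mathit{stop}^0$, whereas $T_2$ puts it on $\mathit{stop}^1$.

Call a $\mathit{step}$ edge $(v,v')$ *thin* if there is no $\mathit{step}$ edge from $v$ to the twin of $v'$. Isomorphisms preserve thinness, and the thin edges form two disjoint copies of $\Lambda(G)$.

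If the system accepts, the $\mathit{in}$ and $\mathit{out}$ loops are connected by thin edges in $T_1(G)$ but not in $T_2(G)$. If it does not accept, exchanging twins throughout the component of $\mathit{stop}$ in $\Lambda(G)$ is an isomorphism. ∎

These transformations have no node rules, so they obey the restriction of [6]. At the cost of three more arguments, one can also label every output node with a label dedicated to its constructor. Replace $f^i(\bar x)$ by $f(\bar x,u_0,u_1,u_i)$. Each pair $u_0\ne u_1$ then produces a copy of the construction, and pairs $u_0=u_1$ contribute equally to both outputs.

*Proof of Theorem 4.2(1).* Let $w$ be a functional cycle. The path query $\gamma(x,x')$ that follows $w$, testing node labels on the way, is acyclic and conjunctive. On each graph of $L(S)$ it defines a partial function, which we also call $\gamma$.

**Long chains.** We claim that for each $n$, some $G\in L(S)$ has distinct nodes $v_0,\dots,v_n$ with $\gamma(v_{j+1})=v_j$ for all $j<n$.

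Since $S$ is trim, a large disjoint union of conforming graphs has many nodes of each label and many disjoint edges of each allowed kind $(A,r,B)$. Choose distinct nodes whose labels follow the walk $w^n$, and consider the edges needed to join them into a path. As $w^n$ is reduced, the needed edges of one kind have distinct sources and distinct targets.

For each kind $(A,r,B)$ separately, replace every edge $(u,v)$ of that kind by $(\pi(u),\pi'(v))$, where $\pi$ permutes the $A$-nodes and $\pi'$ permutes the $B$-nodes. This only permutes the numbers of successors, so it preserves conformance. Suitable permutations move existing disjoint edges onto the needed ones. This proves the claim.

**Counter machines.** We reduce from halting of deterministic two-counter machines started with both counters zero, which is undecidable [23]. Each state $p$ becomes a ternary constructor. The system joins $\mathit{start}$ to all terms $p_{\mathrm{init}}(o,o,o)$, and all terms $p_{\mathrm{halt}}(o,x,y)$ to $\mathit{stop}$. An instruction on the first counter gives the edges below, and the second counter is treated symmetrically.

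- For "in $p$, increment and go to $p'$", join $p(o,x,y)$ to $p'(o,x',y)$ if $\gamma(x')=x$ and $x'\ne o$.
- For "in $p$, go to $p_0$ if zero, otherwise decrement and go to $p_1$", where we may assume $p_0\ne p_1$, join $p(o,o,y)$ to $p_0(o,o,y)$. Also join $p(o,x,y)$ to $p_1(o,x',y)$ if $\gamma(x)=x'$ and $x\ne o$.

Each inequality is enforced by a rule of $T^-$ that produces the edges for which equality holds. All bodies are acyclic and conjunctive.

If the machine halts, the system accepts a graph with a sufficiently long chain, taking $o=v_0$ and representing the value $j$ by $v_j$.

Conversely, suppose that the system accepts $G\in L(S)$. Let $|x|_o$ be the least $j$ with $\gamma^j(x)=o$, or $\infty$ if there is none. Let $p(o,x,y)$ denote the configuration $(p,|x|_o,|y|_o)$, and let the machine run on $\mathbb N\cup\{\infty\}$ with $\infty\pm1=\infty$. If $x\ne o$ and $\gamma(x)=x'$, then $|x|_o=|x'|_o+1$. So each edge between such terms joins a configuration to its successor.

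The machine is deterministic, so a configuration leads to halting iff its successor does. A shortest path from $\mathit{start}$ to $\mathit{stop}$ links the initial configuration to a halting one. Hence the machine halts.

By Lemma 9.1, $T_1\cong_S T_2$ iff the machine does not halt. ∎

## 10 Discussion

**Summary.** For acyclic C2RPQ bodies, functional cycles mark the exact boundary of decidability for equivalence up to isomorphism. Without them, a finite table describes the isomorphisms on all inputs. The table exists even for bodies with nested monadic recursion, and we can decide its existence for such bodies when the schema does not use $+$.

**Extending schemas.** We do not know whether Theorem 4.2(3) extends to schemas with $+$. Theorem 7.1 covers them, so only realizability is missing. A solution would also decide finite containment of cyclic C2RPQs modulo these schemas; see [15, 16] for partial results on that problem.

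**Extending queries.** Theorem 5.1 holds for arbitrary Datalog bodies, but decidability cannot, because Datalog containment is undecidable. A natural next target is the class of all MSO queries preserved under homomorphisms. Our algorithm for nested monadic queries is non-elementary, and we have not sought tight bounds for its fragments.

**Restricting constructors.** The undecidability proof uses ternary constructors. We leave open what happens on schemas with functional cycles when all constructors are unary or binary.

## A Proof of the Upper Bound

Fix a schema without functional cycles, and let the bodies be acyclic C2RPQs. Each view, and each graph $T_i[\nu]$, has exponential size. By Proposition 8.3, the realized views can be enumerated in exponential space.

Reject if $|\Phi_1(\nu)|\ne|\Phi_2(\nu)|$ for some realized $\nu$. Otherwise identify the two fibres of each view, using lexicographic order. Then $T_1[\nu]$ and $T_2[\nu]$ have the same nodes, and a table is an element of the group

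$$\Gamma=\prod_\nu\mathrm{Sym}(\Phi_1(\nu)).$$

Let $\Omega_\nu$ be the set of all graphs over the output labels on the node set of $T_1[\nu]$. The group $\Gamma$ permutes this node set fibre by fibre, so it acts on $\Omega_\nu$. It therefore acts on the disjoint union $\Omega$ of these sets, which has doubly exponential size. A table is correct iff it maps the point $T_1[\nu]$ to the point $T_2[\nu]$ for every $\nu$.

We use the theorem of Babai, Luks, and Seress [1]: given generators of a permutation group and a set of points, generators of the pointwise stabilizer can be computed in NC, and hence in polylogarithmic space.

Let the wreath product $\Gamma\wr\mathbb Z_2$ act on $\Omega\times\Omega$, with $\Gamma\times\Gamma$ acting componentwise and $\mathbb Z_2$ exchanging the components. Add two points that record whether an element exchanges components. An exchanging element sends $(\omega,\omega')$ to $(\gamma_1\omega',\gamma_2\omega)$ for some $\gamma_1,\gamma_2\in\Gamma$.

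If such an element fixes all pairs $(T_1[\nu],T_2[\nu])$, then $\gamma_2$ is a correct table. Conversely, a correct table $\gamma$ gives such an element with $\gamma_1=\gamma^{-1}$ and $\gamma_2=\gamma$. So it suffices to compute the pointwise stabilizer of these pairs and to check whether one of its generators exchanges components.

Generators of $\Gamma\wr\mathbb Z_2$ come from transpositions within fibres and the exchange. The resulting instance has doubly exponential size, and each of its bits can be computed in exponential space. Running the polylogarithmic-space algorithm on it, with bits recomputed on demand, takes exponential space. ∎

## B Proof of Hardness

Let $S$ have one node label and two edge labels $a$ and $b$, with the symbol $*$ on all arcs. We prove EXPSPACE-hardness modulo $S$ for acyclic conjunctive bodies.

**Sweeping machines.** A *sweeping machine* is a deterministic machine with a circular tape of $2^n$ bits, where $n$ is given in unary. In state $p$, reading bit $d$, it writes a bit determined by $p$ and $d$ and moves to the next cell. Its new state depends on $p$, on $d$, and on whether it has just returned to the first cell. We consider machines that begin by erasing the tape. Their halting problem is EXPSPACE-hard, since a sweep can simulate one step of a Turing machine on a tape of proportional length.

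**Storing tapes.** Consider the acyclic conjunctive query

$$\mathit{cell}(x,z_1,\dots,z_n)=\exists y.\ b(x,y)\wedge\bigwedge_{i=1}^n(a^i\cdot b)(y,z_i).$$

Given nodes $u_0\ne u_1$, we read tuples $\bar z\in\{u_0,u_1\}^n$ as binary addresses. A node $x$ stores the tape whose bit at $\bar z$ is 1 iff $\mathit{cell}(x,\bar z)$ holds. Any finite sequence of tapes is stored in some graph of $L(S)$: use a fresh node $y$ and fresh paths for each bit equal to 1.

A system can make an edge conditional on either value of a bit. For the value 1, use a rule of $T^+$ with body $\mathit{cell}$. For the value 0, use an unconditional rule of $T^+$ and a rule of $T^-$ with body $\mathit{cell}$.

**The system.** For each state $p$ and bit $d$ we use constructors $p$, $p_d$, and $p'_d$, with arguments $(u_0,u_1,x,x',\bar z)$. The node $x$ stores the tape before the current sweep, and $x'$ stores the tape after it. For non-halting $p$ there are three kinds of edges.

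1. Join the $p$-term to the $p_d$-term with the same arguments if the bit of $x$ at $\bar z$ is $d$.
2. Join the $p_d$-term to the $p'_d$-term with the same arguments if the bit of $x'$ at $\bar z$ is the one the machine writes on $(p,d)$.
3. Join $p'_d(u_0,u_1,x,x',\bar z)$ to $\tilde p(u_0,u_1,x,x',\bar z+1)$, where $\tilde p$ is the next state. At the last address, join it instead to $\tilde p(u_0,u_1,x',x'',u_0,\dots,u_0)$ for every $x''$.

The increment in (3) takes $n$ rules. The $i$-th rule replaces a suffix $u_0u_1\cdots u_1$ of length $i$ by $u_1u_0\cdots u_0$.

We also join $\mathit{start}$ to $p_{\mathrm{init}}(u_0,u_1,x,x',u_0,\dots,u_0)$ whenever $u_0\ne u_1$, and all $p_{\mathrm{halt}}$-terms to $\mathit{stop}$.

In (1) and (2), the equalities copying arguments to the second term only add leaves to the body. All other bodies are forests of equalities. So every body is acyclic.

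**Correctness.** If the machine halts, the system accepts a graph that stores the tapes of its successive sweeps.

Conversely, take a shortest path from $\mathit{start}$ to $\mathit{stop}$ in $\Lambda(G)$. Along it, $u_0\ne u_1$ stay fixed and $\bar z$ stays in $\{u_0,u_1\}^n$. We let each term on the path denote a configuration.

- A $p$-term denotes state $p$ with the head at $\bar z$. The tape agrees with $x'$ before $\bar z$ and with $x$ from $\bar z$ on.
- A $p_d$-term denotes the same configuration, except that the bit at $\bar z$ is $d$.
- A $p'_d$-term denotes the next state with the head at the next cell. The tape agrees with $x'$ up to and including $\bar z$, and with $x$ after it.

Edges (1) and (3) join terms that denote the same configuration. Edges (2) join a configuration to its successor. By determinism, the first configuration on the path leads to halting, because the last one is halting. The initial tape is irrelevant, since the machine erases it. Hence the machine halts.

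By Lemma 9.1, this reduces non-halting to equivalence up to isomorphism modulo $S$ in polynomial time. As EXPSPACE is closed under complement, the proof of Theorem 4.2 is complete. ∎
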